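# Tensorization of Empirical Risk Minimization with Power-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under relative entropy regularization, combining $k$ independent copies of an empirical risk minimization problem multiplies three quantities by $k$: the expected empirical risk of the solution, its divergence from the reference measure, and the normalization function. This paper determines the power divergences for which this scaling law can be achieved when the combined problem is not required to be a product. For the divergence of order $\alpha$, the law is achievable for all bounded risks if and only if
$$\alpha\in(-\infty,0]\cup\{1,2\}\cup[3,\infty).$$
On both half-lines, $k$ can be any real number larger than one. For every remaining order, including that of the Hellinger divergence, the law fails for a risk taking only two values. The positive result provides a continuum of convolution semigroups of probability measures, of which the free convolution powers are the case $\alpha=0$. It also yields a central limit theorem and a Lévy–Khintchine formula, which gives an infinite-dimensional family of normalization functions in closed form. The negative result shows that generalized Stieltjes transforms of order larger than one do not define a convolution interpolating between the free and the classical ones.

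## I. Introduction

Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) selects a probability measure on the models by balancing its expected empirical risk against its divergence from a reference measure [1]–[4]. The solution is explicit except for one real number, which is fixed by requiring total mass one. Daunas, Esnaola, Perlaza, and Poor [1] study this number as a function of the regularization factor and call it the *normalization function*. They identify it with the solution to the dual problem, derive a differential equation for it, and leave its explicit determination open.

### A. Motivation

For the relative entropy, the normalization function is a rescaled cumulant generating function, and much of the tractability of the Gibbs algorithm comes from this fact. Normalization functions add over independent components, so a large problem can be solved by solving a small one. Limit theorems describe the large problems, and infinitely divisible laws supply closed forms.

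Over product measures, this structure is essentially confined to the relative entropy [5], [6]. Other divergences can be computed from the factors of a product [7], [8], but their optimizers need not be products [7]. These facts concern only one way of combining problems. They do not settle whether another divergence has its own way of combining problems under which the same scaling law holds.

One such case follows from known results. For the reverse relative entropy, the normalization function is Voiculescu's $R$-transform [9] (Section III-B). Multiples of an $R$-transform by factors $T\ge1$ are again $R$-transforms, by a theorem of Nica and Speicher [10]. The corresponding property of kernel families is discussed in [11].

For the other power divergences, the Cauchy transform is replaced by a generalized Stieltjes transform. Demni [12]–[14] expresses such transforms as powers of Cauchy transforms for particular beta laws, and discusses in [12] a deformation of free probability along these lines. The obstacle is positivity: a multiple of a normalization function determines a sequence of formal moments, which need not come from a probability measure. The operation at issue differs from the high-temperature convolution of [15], [16], which applies classical convolution to Markov–Krein transforms.

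### B. Contributions

Theorem 1 settles the scaling question for every power divergence and every factor $T>1$. Its main part is the positivity statement in Theorem 2, which covers the orders $\alpha<0$ and $\alpha\ge3$.

The proof follows the formal moments as $T$ increases and shows that they cannot leave the set of moment sequences. At the boundary of that set, the measure is split at a gap of its support. An identity for the mixed derivative of a power mean then reduces the problem to convex combinations of two self-maps of the half-plane. The same identity deduces the range $\alpha\ge3$ from the range $\alpha\le-1$.

Theorem 3 describes all infinitely divisible problems on the two half-lines and shows that their normalization functions can be added. The addition of two arbitrary, different problems is established only for a limiting divergence (Proposition 1). For $\alpha<0$ and $\alpha\ge3$, that more general question is left open.

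## II. Preliminaries

### A. Notation

The open upper half-plane is $\mathbb C^+$, and complex powers are principal. The set of compactly supported probability measures on $\mathbb R$ is $\mathcal C$. The rising factorial is $(a)_n=a(a+1)\cdots(a+n-1)$, and $[\sigma^n]$ extracts the coefficient of $\sigma^n$.

The power divergence of order $\alpha\in\mathbb R$ is $\mathsf D_\alpha(P\|Q)=\int f_\alpha(\mathrm dP/\mathrm dQ)\,\mathrm dQ$, where
$$f_\alpha(u)=\frac{u^\alpha-\alpha u+\alpha-1}{\alpha(\alpha-1)},$$
with the limits $f_1(u)=u\log u-u+1$ and $f_0(u)=-\log u+u-1$. For $\alpha\ne1$, the inverse of the derivative of $f_\alpha$ is
$$\dot f_\alpha^{-1}(v)=\Big(1-\frac v\gamma\Big)^{-\gamma},\qquad \gamma\triangleq\frac1{1-\alpha}.\tag{1}$$

### B. The Learning Problem

A *problem* is a pair $(Q,\mathsf L)$ formed by a probability measure $Q$ on a set of models $\mathcal M$ and a bounded measurable empirical risk $\mathsf L:\mathcal M\to\mathbb R$. The dataset is fixed and omitted from the notation. Negative risks are allowed, since additive constants do not affect the solution. The ERM-$f$DR problem with regularization factor $\lambda>0$ is
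$$\min_{P\ll Q}\ \int\mathsf L\,\mathrm dP+\lambda\,\mathsf D_\alpha(P\|Q).$$
For all sufficiently large $\lambda$, its unique solution $P_\lambda$ satisfies [1, Theorem 1]
$$\frac{\mathrm dP_\lambda}{\mathrm dQ}=\dot f_\alpha^{-1}\Big(-\frac{N(\lambda)+\mathsf L}{\lambda}\Big)>0,\tag{2}$$
where the normalization function $N$ makes the right-hand side integrate to one. Let
$$R(\lambda)=\int\mathsf L\,\mathrm dP_\lambda,\qquad D(\lambda)=\mathsf D_\alpha(P_\lambda\|Q).$$
The functions $N$, $R$, and $D$ depend only on the law $\mu\in\mathcal C$ of $-\mathsf L$ under $Q$, and every element of $\mathcal C$ is such a law. All identities between these functions are understood to hold for sufficiently large $\lambda$.

## III. Replicas of ERM-$f$DR Problems

### A. Main Result

**Definition 1 (Replica).** Given $T\ge1$, a problem $(Q_T,\mathsf L_T)$ is a *$T$-fold replica* of $(Q,\mathsf L)$ if its functions $N_T$, $R_T$, and $D_T$ satisfy
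$$N_T=TN,\qquad R_T=TR,\qquad D_T=TD.$$

The measure $P_\lambda$ also minimizes the expected empirical risk under the constraint $\mathsf D_\alpha(P\|Q)\le D(\lambda)$. Hence, for small $\eta$, the least risk of a replica under the divergence budget $T\eta$ is $T$ times the least risk of the original problem under the budget $\eta$.

**Theorem 1.** *For every $\alpha\in\mathbb R$ and every real $T>1$, the following statements are equivalent.*

1. *Every problem has a $T$-fold replica.*
2. *For every normalization function $N$, the function $TN$ is a normalization function.*
3. *Either $\alpha\le0$, or $\alpha=2$, or $\alpha\ge3$, or $\alpha=1$ and $T$ is an integer.*

*When they hold and $\mathsf L$ takes values in $[a,b]$, the replica can be chosen with values in $[Ta,Tb]$. Otherwise, statement 2 fails for a risk with values in $\{0,1\}$.*

*Proof:* See Section IV-B. ∎

One consequence is that a change of the reference measure can reproduce a rescaling of the regularization factor.

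**Corollary 1.** *Let $\alpha\le0$ or $\alpha\ge3$, let $\mathcal M\subset\mathbb R^d$ be compact and connected, and let $\mathsf L$ be continuous. For every $Q$ and every $T\ge1$, there is a probability measure $\tilde Q$ on $\mathcal M$, independent of $\lambda$, such that the problem $(\tilde Q,\mathsf L)$ satisfies*
$$\tilde N(\lambda)=N(T\lambda),\qquad\tilde R(\lambda)=R(T\lambda),\qquad\tilde D(\lambda)=TD(T\lambda).$$

*Proof:* The problem $(Q_T,\mathsf L_T/T)$ has these three functions, and its risk takes values in the interval $\mathsf L(\mathcal M)$. Take $\tilde Q$ to be the image of the law of $\mathsf L_T/T$ under a Borel right inverse of $\mathsf L$. ∎

### B. Examples

*1) Relative Entropy ($\alpha=1$):* For an integer $T$, the measure $Q^{\otimes T}$ with the risk $\sum_i\mathsf L(\theta_i)$ is a replica.

*2) Pearson $\chi^2$ Divergence ($\alpha=2$):* If $\mathsf L$ has mean $m$ and variance $v$ under $Q$, then $N=-m$, $R=m-v/\lambda$, and $D=v/(2\lambda^2)$. Thus the risk $Tm+\sqrt T(\mathsf L-m)$ gives a replica.

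*3) Reverse Relative Entropy ($\alpha=0$):* The normalization condition reads $\int(\lambda+N-x)^{-1}\mathrm d\mu(x)=1/\lambda$. Therefore $N(\lambda)$ is the $R$-transform of $\mu$ at $1/\lambda$, and the replica corresponds to the free convolution power $\mu^{\boxplus T}$ of [10].

*4) Neyman $\chi^2$ Divergence ($\alpha=-1$):* The normalization condition reads $\int(1+2(N+\mathsf L)/\lambda)^{-1/2}\mathrm dQ=1$. Replicas exist for all real $T\ge1$, and Lemma 2 gives their moments.

*5) Hellinger Divergence ($\alpha=1/2$):* For each $T>1$, consider a risk that vanishes on a set of models of sufficiently small positive measure and equals one elsewhere. This problem has no $T$-fold replica (Appendix C).

## IV. Analysis of the Normalization Function

### A. Representation via Generalized Stieltjes Transforms

Let $\alpha\neq1$, with $\gamma$ as in (1). Given $\mu\in\mathcal C$, define
$$H_\mu(z)=\int(z-x)^{-\gamma}\mathrm d\mu(x),\qquad F_\mu(z)=z\Big(\int(1-x/z)^{-\gamma}\mathrm d\mu(x)\Big)^{-1/\gamma}.$$
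The function $H_\mu$ is holomorphic outside $(-\infty,\max\operatorname{supp}\mu]$. The function $F_\mu(z)=z+O(1)$ is holomorphic and invertible for large $|z|$, and $H_\mu=F_\mu^{-\gamma}$ for large positive $z$. Let
$$\varphi_\mu(w)=F_\mu^{-1}(w)-w=\sum_{n\ge1}\kappa_nw^{1-n}.$$
The numbers $\kappa_n$ are called the *cumulants of index $\gamma$* of $\mu$. Translating $\mu$ by $c$ adds $c$ to $\kappa_1$. Dilating $\mu$ by $c\neq0$ multiplies $\kappa_n$ by $c^n$.

**Lemma 1.** *The normalization function satisfies $N(\lambda)=\varphi_\mu(\gamma\lambda)$. If $\gamma>-1$, every problem with normalization function $TN$ is a $T$-fold replica.*

*Proof:* Put $w=\gamma\lambda$ and $z=w+N(\lambda)$. By (1), the density in (2) is $u=((z+\mathsf L)/w)^{-\gamma}$. It integrates to one exactly when $F_\mu(z)=w$, which proves the first claim.

Next, $\mathsf L+N=-\lambda\dot f_\alpha(u)$. Integrating this equality against $u\,\mathrm dQ$ and against $\partial_\lambda u\,\mathrm dQ$ gives, respectively,
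$$R+N=-\alpha\lambda D,\qquad R'=-\lambda D'.$$
Hence $N'=(1-\alpha)\lambda D'-\alpha D$. Since $u=1+O(1/\lambda)$ is analytic in $1/\lambda$, there is an expansion $D=\sum_{n\ge2}d_n\lambda^{-n}$. The coefficient of $\lambda^{-n}$ in $N'$ is $-(n-1+\gamma)d_n/\gamma$, and $n-1+\gamma\ne0$. Thus $D$, and then $R$, depend linearly on $N$. ∎

**Lemma 2.** *Let $\gamma>-1$ and $S(\sigma)=\sum_{n\ge1}\kappa_n\sigma^n$. The moments of $\mu$ are*
$$m_n=\sum_{k=1}^n\frac{n!}{k!\,(\gamma+1)_{n-k}}\,[\sigma^n]S(\sigma)^k.\tag{3}$$

*Proof:* With $t=1/z$ and $\sigma=1/F_\mu(z)$, it holds that $\sigma=t(1+S(\sigma))$ and $\sum_n(\gamma)_nm_nt^n/n!=(1+S(\sigma))^\gamma$. Lagrange inversion gives
$$\frac{(\gamma)_n}{n!}\,m_n=\frac{\gamma}{n+\gamma}[\sigma^n](1+S(\sigma))^{n+\gamma},$$
and the binomial expansion yields (3). ∎

Equation (3) is a triangular polynomial bijection between cumulants and moments. The coefficient of $\kappa_n$ in $m_n$ is $c_n=n!/(\gamma+1)_{n-1}$. Exponentially bounded cumulants correspond to exponentially bounded moments, because the series in the proof then converge near zero.

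For centered measures, (3) gives
$$m_2=c_2\kappa_2,\qquad m_4=c_4\kappa_4+q\,m_2^2,\qquad q=\frac{3(\gamma+1)}{\gamma+2}.\tag{4}$$
Since $q\ne3$, a sum of two or more independent copies of a nonconstant risk is never a replica in this range of $\gamma$.

### B. Positivity

**Theorem 2.** *Let $\gamma\in\mathbb R\setminus\{-1,0\}$ and $T>1$.*

*(a) If $-1/2\le\gamma\le1$, then for every $\mu\in\mathcal C$ supported in $[a,b]$, there is $\mu_T\in\mathcal C$ supported in $[Ta,Tb]$ with $\varphi_{\mu_T}=T\varphi_\mu$.*

*(b) Otherwise, there is a measure $\mu$ with two atoms such that no $\mu_T\in\mathcal C$ satisfies $\varphi_{\mu_T}=T\varphi_\mu$.*

*Proof:* Parts (a) and (b) are established in Appendices B and C, respectively. ∎

In case (a), Lemma 2 shows that $\mu_T$ is unique. Consequently, $(\mu_T)_{T'}=\mu_{TT'}$.

*Proof of Theorem 1:* Statement 1 implies statement 2 by definition.

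The orders $\alpha\le0$ and $\alpha\ge3$ correspond to $0<\gamma\le1$ and $-1/2\le\gamma<0$. Thus statement 3 implies statement 1, together with the bound on the range, by Theorem 2(a), Lemma 1, and the first two examples.

Suppose that statement 3 fails. If $\alpha\ne1$, then statement 2 fails by Theorem 2(b) and Lemma 1. If $\alpha=1$, take a risk that is uniform on $\{-1,1\}$. Statement 2 would make $(\cosh t)^T$ the moment generating function of a bounded random variable, and hence entire. This is false when $T$ is not an integer. In both cases, an affine change of the risk moves its two values to $\{0,1\}$. ∎

## V. Normalization Functions in Closed Form

A problem is *infinitely divisible* if $N/k$ is a normalization function for every integer $k\ge1$.

**Theorem 3.** *Let $\alpha\le0$ or $\alpha\ge3$. The normalization functions of the infinitely divisible problems are exactly the functions*
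$$N(\lambda)=-m+\lambda\int\frac{\dot f_\alpha^{-1}(x/\lambda)-1-x/\lambda}{x^2}\,\mathrm d\Pi(x),\tag{5}$$
*where $m\in\mathbb R$, the measure $\Pi$ is finite and compactly supported, and the integrand is extended continuously to $x=0$. In particular, these functions are closed under addition.*

*Proof:* By (1) and Lemma 1, equation (5) is equivalent to
$$\kappa_1=-m,\qquad c_n\kappa_n=\int x^{n-2}\mathrm d\Pi(x)\quad(n\ge2).\tag{6}$$

Suppose that, for every $k$, some $\nu_k\in\mathcal C$ has cumulants $\kappa_n/k$. By (3), $k\,m_n(\nu_k)\to c_n\kappa_n$. Hence $(c_{n+2}\kappa_{n+2})_{n\ge0}$ is the limit of the moment sequences of the measures $kx^2\mathrm d\nu_k(x)$. It is positive semidefinite and exponentially bounded, so it is the moment sequence of a compactly supported measure $\Pi$.

Conversely, suppose first that $0\notin\operatorname{supp}\Pi$. For large $k$, let $\nu_k$ be the measure $k^{-1}x^{-2}\mathrm d\Pi(x)$, completed to a probability measure by an atom at zero. By Theorem 2(a), the numbers $k\kappa_n(\nu_k)$ are the cumulants of a probability measure. After a translation, (3) shows that they converge to the values in (6).

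The sequence associated with (6) through (3) is therefore positive semidefinite. This property extends to every $\Pi$ by weak approximation within a fixed compact set. The sequence is also exponentially bounded, so it is the moment sequence of an element of $\mathcal C$. Applying this to $(m/k,\Pi/k)$ gives infinite divisibility. ∎

The choice $\Pi=v\delta_0$ gives $N(\lambda)=-m+(2-\alpha)v/(2\lambda)$. The corresponding law is ultraspherical, in agreement with the generating function of the Gegenbauer polynomials [14]. It takes the place of the Gaussian law.

**Corollary 2.** *Let $\alpha\le0$ or $\alpha\ge3$, and let $\mathsf L$ have mean $m$ and variance $v>0$ under $Q$. As $T\to\infty$, the law of $(\mathsf L_T-Tm)/\sqrt{Tv}$ under $Q_T$ converges weakly to the law with density proportional to*
$$\big(2(\gamma+1)-x^2\big)^{\gamma-1/2},\qquad x^2<2(\gamma+1).$$
*For $\alpha=3$, the limit is instead uniform on $\{-1,1\}$.*

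*Proof:* The second cumulant equals $(\gamma+1)/2$, and all others tend to zero. By (3), the odd moments tend to zero, and the moment of order $2n$ tends to
$$\frac{(2n)!}{n!\,(\gamma+1)_n}\Big(\frac{\gamma+1}2\Big)^n.$$
These are the moments of the stated compactly supported law. ∎

As $|\alpha|\to\infty$, the function $\alpha^2f_\alpha(1+(u-1)/\alpha)$ tends to $e^{u-1}-u$. For this limit, arbitrary problems can be added. The argument combines the Markov–Krein transform [17] with a formula familiar from conditionally free convolution [18].

**Proposition 1.** *For $f(u)=e^{u-1}-u$, the sum of any two normalization functions is a normalization function.*

*Proof:* Here $\dot f^{-1}(v)=1+\log(1+v)$. As in Lemma 1, $N_i(\lambda)=F_i^{-1}(-\lambda)+\lambda$ for $i\in\{1,2\}$, where $F_i(z)=\exp\int\log(z-x)\,\mathrm d\mu_i(x)$. Each $F_i$ maps $\mathbb C^+$ to itself and is the reciprocal Cauchy transform of an element of $\mathcal C$.

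Let $F$ be the reciprocal Cauchy transform of the free convolution of these two elements, so that $F^{-1}(w)=F_1^{-1}(w)+F_2^{-1}(w)-w$ [9]. By subordination [19], [20], there are holomorphic self-maps $\omega_1,\omega_2$ of $\mathbb C^+$ with
$$F=F_1\circ\omega_1=F_2\circ\omega_2=\omega_1+\omega_2-z.$$
Differentiation gives
$$\frac F{F'}=\frac{F_1}{F_1'}\circ\omega_1+\frac{F_2}{F_2'}\circ\omega_2-F.$$
The function $F_i/F_i'$ is the reciprocal Cauchy transform of $\mu_i$, so it does not decrease imaginary parts. Hence $\operatorname{Im}(F/F')\ge\operatorname{Im}z$. It follows that $F'/F$ is the Cauchy transform of some $\mu\in\mathcal C$, whose normalization function is $N_1+N_2$. ∎

## VI. Conclusions

The scaling law of relative entropy regularization has been shown to hold for two half-lines of power divergences once replicas are allowed to differ from products. It fails at every order between these half-lines except $\alpha=1$ and $\alpha=2$. This gives a structural criterion for choosing a regularizer. For instance, the Neyman $\chi^2$ divergence has replicas of every size, a central limit theorem, and the closed forms (5). For the Hellinger divergence, some problems cannot even be doubled.

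Two questions remain open. The first is whether the normalization functions of two arbitrary problems can be added when $\alpha<0$ or $\alpha\ge3$. The second is which divergences outside the power family admit replicas.

## Appendix A: Preliminaries

Throughout this appendix, $0<|\gamma|<1$. Let $\mathcal W$ be the set of holomorphic maps $W:\mathbb C^+\to\mathbb C^+$ with two properties:

- $W$ extends continuously to $\mathbb C^+\cup\mathbb R$.
- For large $|z|$, $W$ has a convergent expansion $az+a_0+a_1z^{-1}+\cdots$ with real coefficients and $a>0$.

This set is closed under positive linear combinations.

For $g\in C_c^\infty(\mathbb R)$, define the fractional derivative
$$\Delta g(x)=\frac{2-\gamma}{\pi}\ \mathrm{f.p.}\!\int_{-\infty}^x(x-w)^{\gamma-3}g(w)\,\mathrm dw,$$
where f.p. denotes the Hadamard finite part. The function $\Delta g$ is smooth and vanishes to the left of $\operatorname{supp}g$.

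Fix a smooth, compactly supported function $\chi$ with values in $[0,1]$ that equals one near zero. Suppose that a smooth function $g$ vanishes to order at least $j\ge0$ at $x_0$, and put $g_\epsilon(x)=g(x)\chi((x-x_0)/\epsilon)$. Scaling gives
$$|\Delta g_\epsilon(x)|\le C\epsilon^{j+1}(\epsilon+|x-x_0|)^{\gamma-3},\qquad0<\epsilon\le1.\tag{7}$$

**Lemma 3.** *For each $W\in\mathcal W$, there is a unique compactly supported real distribution $\tau_W$ such that*
$$W(z)^{1-\gamma}=\langle\tau_W,(z-\cdot)^{1-\gamma}\rangle,\qquad z\in\mathbb C^+.\tag{8}$$
*For all $g\in C_c^\infty(\mathbb R)$, it satisfies*
$$\langle\tau_W,g\rangle=\int\operatorname{Im}\big(W(x)^{1-\gamma}\big)\,\Delta g(x)\,\mathrm dx.\tag{9}$$

*Proof:* Put $U=W^{1-\gamma}$, and define real numbers $t_n$ by the expansion $U(z)=\sum_n\binom{1-\gamma}{n}(-1)^nt_nz^{1-\gamma-n}$ at infinity. Equation (8) is equivalent to $\tau_W$ having the moments $t_n$, which proves uniqueness.

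For existence, consider
$$G(z)=\frac1{\gamma(1-\gamma)}\int_0^\infty t^\gamma U'''(z+t)\,\mathrm dt.$$
This operation sends $(z-x)^{1-\gamma}$ to $(z-x)^{-1}$. Hence $G$ is holomorphic on $\mathbb C^+$ and equals $\sum_nt_nz^{-n-1}$ near infinity. Cauchy's estimates give $G(z)=O((\operatorname{Im}z)^{-3})$ on bounded sets, so $G$ has distributional boundary values [21, Section 3.1]. The distribution $\tau_W=-\pi^{-1}\operatorname{Im}G(\cdot+i0)$ has compact support and Cauchy transform $G$. Its moments are therefore the $t_n$.

Taking boundary values in (8) yields $\operatorname{Im}U(x)=\sin(\pi\gamma)\langle\tau_W,(\cdot-x)_+^{1-\gamma}\rangle$, in the sense of distributions. The distributions $x_+^{1-\gamma}/\Gamma(2-\gamma)$ and $x_+^{\gamma-3}/\Gamma(\gamma-2)$ are convolution inverses. Since $\Gamma(2-\gamma)\Gamma(\gamma-2)\sin(\pi\gamma)=\pi/(2-\gamma)$, equation (9) follows. ∎

The integral in (9) is over a bounded interval, because $W(x)>0$ for large $x$.

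**Lemma 4.** *If $W\in\mathcal W$ is real on an open interval $I$, then $\tau_W\ge0$ on $I$. Moreover, $\tau_W$ vanishes on every half-line $(c,\infty)$ on which $W>0$, and on every half-line $(-\infty,c)$ on which $W<0$.*

*Proof:* Comparing moments shows that replacing $W(z)$ by $-\overline{W(-\bar z)}$ reflects $\tau_W$. The claims about half-lines follow from this and (9).

On $I$, the function $W$ is analytic with $W'>0$, so it has at most one zero. By reflection, it suffices to treat the subinterval on which $W>0$, and then the zero.

*Case 1: points where $W>0$.* On this subinterval, (9) shows that $\tau_W$ has the density
$$w\longmapsto\frac{2-\gamma}{\pi}\int_w^\infty(x-w)^{\gamma-3}\operatorname{Im}\big(V(x)^2\big)\,\mathrm dx,\qquad V=W^{(1-\gamma)/2}.\tag{10}$$
Translate so that $w=0$. The function $V$ maps $\mathbb C^+$ to itself, and its Nevanlinna measure is $\pi^{-1}\operatorname{Im}V(y)\,\mathrm dy$. For $y>0$, put $r(y)=\operatorname{Im}V(y)/(\pi y)$. This function is continuous, nonnegative, and compactly supported in $(0,\infty)$. Write
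$$V(z)=V_0(z)+z\int_0^\infty\frac{r(y)}{y-z}\,\mathrm dy.$$
The Nevanlinna measure of $V_0$ is carried by a closed subset of $(-\infty,0)$. Thus $V_0$ is real and nondecreasing on $[0,\infty)$, and it is positive there because $V_0(0)=V(0)>0$. For almost every $x>0$,
$$\operatorname{Im}\big(V(x)^2\big)=2\pi x\,r(x)\Big(V_0(x)+x\ \mathrm{p.v.}\!\int\frac{r(y)}{y-x}\,\mathrm dy\Big).$$
By the antisymmetry of the Hilbert transform, the integral in (10) equals
$$2\pi\int x^{\gamma-2}r(x)V_0(x)\,\mathrm dx+\pi\iint r(x)r(y)\frac{x^{\gamma-1}-y^{\gamma-1}}{y-x}\,\mathrm dx\,\mathrm dy.$$
Both terms are nonnegative because $\gamma<1$.

*Case 2: a zero $x_0\in I$.* Let $W_0(z)=W'(x_0)(z-x_0)$, for which $\tau_{W_0}=W'(x_0)^{1-\gamma}\delta_{x_0}$. On bounded subsets of $\mathbb R$,
$$\operatorname{Im}\big(W(x)^{1-\gamma}-W_0(x)^{1-\gamma}\big)=O(|x-x_0|^{2-\gamma}).$$
Let $g\in C_c^\infty(I)$ be nonnegative. By (9) and by (7) with $j=0$, it holds that $\langle\tau_W-\tau_{W_0},g_\epsilon\rangle=O(\epsilon\log(1/\epsilon))$. Also, $\langle\tau_{W_0},g_\epsilon\rangle\ge0$, and $\langle\tau_W,g-g_\epsilon\rangle\ge0$ by Case 1 and its reflection. Letting $\epsilon\to0$ gives $\langle\tau_W,g\rangle\ge0$. ∎

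## Appendix B: Proof of Theorem 2(a)

The argument has four parts. In the first three, $0<|\gamma|<1$ and the following hypothesis is assumed, where $\bar s=1-s$.

**(H)** There is a finite nonnegative measure $\rho$ on $[0,1]$, with no mass at the endpoints if $\gamma>0$, such that
$$(a^\gamma+b^\gamma)^{-(1+\gamma)/\gamma}=\int(sa+\bar sb)^{-1-\gamma}\,\mathrm d\rho(s)\qquad\text{for all }a,b>0.$$

The fourth part verifies (H) and treats $\gamma=1$.

### Part 1: An inequality for finitely supported measures

Let $\Phi(a,b)=(a^{-\gamma}+b^{-\gamma})^{-(1-\gamma)/\gamma}$. Direct differentiation gives
$$\partial_a\partial_b\Phi(a,b)=(1-\gamma)(a^\gamma+b^\gamma)^{-(1+\gamma)/\gamma}.$$
Integrating over $(0,a)\times(0,b)$ and using (H) yields
$$\Phi(a,b)=\mathbb 1_{\{\gamma<0\}}(a^{1-\gamma}+b^{1-\gamma})+\int U_s(a,b)\,\mathrm d\rho(s),\tag{11}$$
where
$$U_s(a,b)=\frac{(sa)^{1-\gamma}+(\bar sb)^{1-\gamma}-(sa+\bar sb)^{1-\gamma}}{\gamma s\bar s}.$$

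The integrand is dominated when $a$ and $b$ range over a bounded subset of the closed upper half-plane. There are two cases.

- If $\gamma<0$, the map $z\mapsto z^{1-\gamma}$ is continuously differentiable there. Thus $U_s$ extends continuously to $s\in[0,1]$, and this extension is the one used in (11).
- If $\gamma>0$, Hölder continuity gives $|U_s|\le C(s\bar s)^{-\gamma}$. This bound is $\rho$-integrable by (11), since $U_s(1,1)\ge c(s\bar s)^{-\gamma}$ for some $c>0$.

By analytic continuation and continuity, (11) holds for all $a$ and $b$ in the closed upper half-plane.

Now let $\mu$ be finitely supported. For $z\in\mathbb C^+$, the numbers $(z-x)^{-\gamma}$ lie in the convex sector of arguments between $0$ and $-\pi\gamma$. Hence $F=H_\mu^{-1/\gamma}$ belongs to $\mathcal W$ and extends $F_\mu$. The claim is that
$$-\gamma\,\tau_F\ge0\quad\text{on }\mathbb R\setminus\operatorname{supp}\mu.\tag{12}$$

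Outside the convex hull of the support, $\tau_F$ vanishes by Lemma 4. Let $I$ be the interval between two consecutive atoms. Write $H_\mu=A^{-\gamma}+B^{-\gamma}$, where the two terms collect the atoms to the left and to the right of $I$, respectively. As above, $A,B\in\mathcal W$, and $F^{1-\gamma}=\Phi(A,B)$.

The function $A$ is positive on $(\inf I,\infty)$, and $B$ is negative on $(-\infty,\sup I)$. By Lemma 4, $\tau_A$ and $\tau_B$ vanish on $I$, and $\tau_{sA+\bar sB}\ge0$ on $I$. Therefore, for nonnegative $g\in C_c^\infty(I)$ and $0<s<1$, equation (9) gives
$$-\gamma\int\operatorname{Im}U_s(A(x),B(x))\,\Delta g(x)\,\mathrm dx=\frac{\langle\tau_{sA+\bar sB},g\rangle}{s\bar s}\ge0.$$
If $\gamma<0$, the left-hand side is also nonnegative at $s\in\{0,1\}$, by continuity. Integrating with respect to $\rho$ and using (11) proves (12).

Finally, let $p\ge0$ be a polynomial that vanishes on $\operatorname{supp}\mu$. Its zeros have order at least two. By (9) and by (7) with $j=2$, the cutoff $p_\epsilon$ at any atom satisfies $\langle\tau_F,p_\epsilon\rangle=O(\epsilon^{1+\gamma})$. Subtracting these cutoffs from $p$, applying (12), and letting $\epsilon\to0$ gives
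$$-\gamma\langle\tau_F,p\rangle\ge0.\tag{13}$$

### Part 2: Invariance of the set of moment sequences

Fix $k\ge1$. Identify $\mathbf m=(m_1,\ldots,m_{2k})$, together with $m_0=1$, with a linear functional on the polynomials of degree at most $2k$. Let $\mathcal K$ be the closed convex set of those $\mathbf m$ that are nonnegative on nonnegative polynomials.

Through (3), the flow $\kappa_n\mapsto e^t\kappa_n$ becomes the flow of a polynomial vector field $\mathbf v$ on $\mathbb R^{2k}$. By triangularity,
$$v_n(\mathbf m)=m_n+(\text{a polynomial in }m_1,\ldots,m_{n-1}).\tag{14}$$

This field is first computed at the moment vector $\mathbf m(\mu)$ of a finitely supported measure $\mu$. Define $F_T$ near infinity by $F_T(w+T\varphi_\mu(w))=w$. Differentiating at $T=1$ and using $\varphi_\mu(F(z))=z-F(z)$ gives
$$\partial_TF_T^{-\gamma}\big|_{T=1}=(F-z)H_\mu'=-zH_\mu'-\frac{\gamma}{1-\gamma}\big(F^{1-\gamma}\big)'.$$
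By (8), the right-hand side equals
$$\int(\gamma+x\partial_x)(z-x)^{-\gamma}\,\mathrm d\mu(x)-\gamma\langle\tau_F,(z-\cdot)^{-\gamma}\rangle.$$
Comparing coefficients at infinity, with the convention $v_0=0$, shows that
$$\langle\mathbf v(\mathbf m(\mu)),p\rangle=\int\big(\gamma p(x)+xp'(x)\big)\mathrm d\mu(x)-\gamma\langle\tau_F,p\rangle.\tag{15}$$

The Nagumo–Brezis theorem [22] states that a closed convex set is forward invariant under a locally Lipschitz field $\mathbf v$ if $\ell(\mathbf v(\mathbf m))\ge0$ whenever a linear functional $\ell$ attains its minimum over the set at $\mathbf m$. The set $\mathcal K$ contains the moment vectors of all Dirac measures. It therefore suffices to prove that $\langle\mathbf v(\mathbf m),p\rangle\ge0$ whenever $\mathbf m\in\mathcal K$, $p\ge0$, and $\langle\mathbf m,p\rangle=0$.

By duality and Carathéodory's theorem on the real projective line, every $\mathbf m\in\mathcal K$ has the form
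$$\langle\mathbf m,p\rangle=\int p\,\mathrm d\mu+c\,[x^{2k}]p,$$
where $\mu$ is a finitely supported probability measure and $c\ge0$. If $p\ge0$ and $\langle\mathbf m,p\rangle=0$, then $c\,[x^{2k}]p=0$, and both $p$ and $p'$ vanish on $\operatorname{supp}\mu$. From (14), (15), and (13),
$$\langle\mathbf v(\mathbf m),p\rangle=\langle\mathbf v(\mathbf m(\mu)),p\rangle+c\,[x^{2k}]p=-\gamma\langle\tau_F,p\rangle\ge0.$$

Thus $\mathcal K$ is forward invariant for every $k$. For any $\mu\in\mathcal C$ and $T\ge1$, the sequence associated with the cumulants $T\kappa_n$ is then positive semidefinite. It is also exponentially bounded, so it is the moment sequence of some $\mu_T\in\mathcal C$. This measure satisfies $\varphi_{\mu_T}=T\varphi_\mu$.

### Part 3: The support

The equality $\varphi_{\mu_T}=T\varphi_\mu$ implies that, for large positive $\omega$,
$$H_{\mu_T}(Z(\omega))=H_\mu(\omega),\qquad Z(\omega)\triangleq T\omega-(T-1)F_\mu(\omega).\tag{16}$$
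Let $\operatorname{supp}\mu\subseteq[a,b]$. On $(b,\infty)$, the function $F_\mu=H_\mu^{-1/\gamma}$ is a power mean of exponent $-\gamma<1$ of positive affine functions, so it is positive and concave. Hence $Z$ is convex, $Z(\omega)\le T\omega$, and $Z(\omega)\sim\omega$ at infinity. The increasing branch of $Z$ thus has a real analytic inverse on $(Tb,\infty)$. By (16), $H_{\mu_T}$ continues analytically along this half-line.

Let $e=\max\operatorname{supp}\mu_T$ and $z_0>e$. The Taylor coefficients of $H_{\mu_T}$ in powers of $z_0-z$ are
$$\frac{(\gamma)_n}{n!}\int(z_0-x)^{-\gamma-n}\mathrm d\mu_T(x).$$
They have constant sign for $n\ge1$, and the radius of convergence is $z_0-e$. By Pringsheim's theorem, $e$ is a singular point of $H_{\mu_T}$, so $e\le Tb$. Reflection gives the lower bound $Ta$.

### Part 4: Verification of (H)

*Case 1: $0<\gamma<1$.* Let $Y$ and $Y'$ be independent positive stable random variables with $\mathbb E\,e^{-tY}=\mathbb E\,e^{-tY'}=e^{-t^\gamma}$. Integrating the equality $\mathbb E\,e^{-t(aY+bY')}=e^{-t^\gamma(a^\gamma+b^\gamma)}$ against $t^\gamma\mathrm dt$ gives
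$$\Gamma(1+\gamma)\,\mathbb E\big[(aY+bY')^{-1-\gamma}\big]=\frac1\gamma\,\Gamma\Big(\frac{1+\gamma}\gamma\Big)(a^\gamma+b^\gamma)^{-(1+\gamma)/\gamma}.$$
Thus (H) holds with $\rho$ a multiple of the law of $Y/(Y+Y')$, weighted by $(Y+Y')^{-1-\gamma}$. Taking $a=b=1$ shows that $\rho$ is finite. Theorem 2(a) is now proved for $0<\gamma<1$.

*Case 2: $-1/2\le\gamma<0$.* Put $\beta=-\gamma$ and $\beta'=1+\gamma$, so that $0<\beta\le\beta'<1$. Let $\kappa_n$ be the cumulants of index $\beta$ of $\nu=(\delta_0+\delta_1)/2$. The first step is to find a probability measure $\nu'$ on $[0,1]$ whose cumulants of index $\beta'$ are the same numbers $\kappa_n$. If $\beta=\beta'$, take $\nu'=\nu$.

Otherwise, for $0<t\le1$, apply Case 1 with index $\beta$ and $T=1/t$, and dilate the result by $t$. This gives a probability measure $\nu^{(t)}$ on $[0,1]$ whose cumulants of index $\beta$ are $t^{n-1}\kappa_n$. In formula (3) for its moments, the $k$th term acquires the factor $t^{n-k}$. In particular, $\nu^{(t)}$ is weakly continuous in $t$.

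Let $\nu'$ be the mixture of the measures $\nu^{(t)}$, with $t$ distributed according to the beta law with parameters $(\beta+1,\beta'-\beta)$. The $j$th moment of this beta law is $(\beta+1)_j/(\beta'+1)_j$. Hence the moments of $\nu'$ are given by (3) with index $\beta'$ and cumulants $\kappa_n$, as required.

Equal cumulants give equal functions $F$. Therefore, for $z>1$,
$$\Big(\frac{z^{-\beta}+(z-1)^{-\beta}}2\Big)^{\beta'/\beta}=\int\big(s(z-1)+\bar sz\big)^{-\beta'}\mathrm d\nu'(s).$$
By homogeneity, this is the identity in (H) with $\rho=2^{\beta'/\beta}\nu'$, for $0<a<b$. Analyticity extends it to all $a,b>0$.

*Case 3: $\gamma=1$.* This is the result of [10], and it also follows from Case 1. As $\gamma\uparrow1$, the measures $\mu_T$ remain supported in $[Ta,Tb]$, and their moments converge by (3). The weak limit has the required cumulants. ∎

## Appendix C: Proof of Theorem 2(b)

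*Case 1: $-1<\gamma<-1/2$.* Let $\mu=(\delta_{-1}+\delta_1)/2$. By (4), $c_4\kappa_4=1-q$. A measure $\mu_T$ would therefore satisfy
$$m_4-m_2^2=(q-1)T(T-1)=\frac{2\gamma+1}{\gamma+2}\,T(T-1)<0,$$
which is impossible.

The remaining two cases share one obstruction. Continue $F_\mu$ from infinity along a path in $\mathbb C^+$ that starts on a ray and on which $H_\mu\ne0$. Suppose that the function $Z$ in (16) stays in $\mathbb C^+$ along the path, and that $Z'(\omega^\star)=0$ at its endpoint $\omega^\star$.

If $\mu_T$ existed, equation (16) would persist along the path, and differentiation would give $H_\mu'(\omega^\star)=0$. On the other hand, $Z'(\omega^\star)=0$ means that $F_\mu'(\omega^\star)=T/(T-1)$. Then $H_\mu'=-\gamma H_\mu F_\mu'/F_\mu$ does not vanish at $\omega^\star$, which is a contradiction. It therefore suffices to exhibit such a path.

*Case 2: $\gamma<-1$.* Let $\beta=-\gamma>1$ and $\mu=(\delta_{-1}+\delta_1)/2$. For $y=\cot\vartheta$ with $0<\vartheta<\pi/(2\beta)$, it holds that $H_\mu(iy)\neq0$ and
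$$F_\mu(iy)=i\,h(y),\qquad h(y)=\frac{(\cos\beta\vartheta)^{1/\beta}}{\sin\vartheta}.$$
The concavity of $\log\cos$ gives $0<h(y)\le y$. Hence $Z(iy)=i(Ty-(T-1)h(y))$ lies in $\mathbb C^+$.

Moreover, $h'(y)\to1$ as $y\to\infty$, and $h'(y)\to\infty$ as $y\downarrow\cot(\pi/(2\beta))$. Thus $h'(y)=T/(T-1)$ at some intermediate point, and the imaginary axis provides the path.

*Case 3: $\gamma>1$.* Let $\mu=(1-p)\delta_0+p\delta_1$ with $p=\epsilon^{\gamma+1}/(T-1)$ and $\epsilon$ small. Put $\omega=1+\epsilon\zeta$, where $\zeta\in\mathbb C^+$ and $|\zeta|\ge1/2$. Then
$$H_\mu(\omega)=\omega^{-\gamma}(1+\xi),\qquad F_\mu(\omega)=\omega(1+\xi)^{-1/\gamma},\qquad\xi=p\Big(\Big(\frac{\omega}{\omega-1}\Big)^\gamma-1\Big).$$
Here $\xi=O(\epsilon)$ uniformly in $\zeta$, so $H_\mu(\omega)\ne0$. The following relations also hold uniformly:
$$\frac{(T-1)\omega\xi}\epsilon=\omega^{\gamma+1}\zeta^{-\gamma}-\epsilon^\gamma\omega,\qquad\omega^{\gamma+1}-1=O\big(\epsilon|\zeta|+(\epsilon|\zeta|)^{\gamma+1}\big),\qquad|\omega|\le3|\zeta|.$$
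Expanding $(1+\xi)^{-1/\gamma}$ to first order gives
$$\frac{Z(\omega)-1}{\epsilon}=J(\zeta)+O(\epsilon|\zeta|),\qquad J(\zeta)=\zeta+\frac{\zeta^{-\gamma}}\gamma.\tag{17}$$

Let $\zeta_0=e^{2\pi i/(\gamma+1)}$, which lies in $\mathbb C^+$ because $\gamma>1$. Then $J'(\zeta_0)=0$ and $J(r\zeta_0)=(r+r^{-\gamma}/\gamma)\zeta_0$ for $r>0$. By (17), for small $\epsilon$, the imaginary part of $Z$ is positive when $\zeta$ lies on the ray $\{r\zeta_0:r\ge1\}$ or in a fixed small disk centered at $\zeta_0$. By Hurwitz's theorem, $Z'(1+\epsilon\zeta)$ vanishes at some point of that disk. The ray, followed by a segment inside the disk, provides the required path. ∎
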